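# A Tauberian Theorem for Uniform Approximation on $\mathbf R^n$ by Feedforward Networks and Related Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine when a function $f$ can be approximated, uniformly on all of $\mathbf R^n$, by three-layered networks $\sum c_i\,g(L_ix+b_i)$ whose hidden unit $g$ has any number of variables. Both $f$ and $g$ range over the uniform closure of deep sigmoidal networks. To each such function we attach a *spectrum*, a finite set of words recording its behaviour at infinity. We prove that approximation is possible if and only if the spectrum of $f$ is contained in that of $g$, and we find all possible spectra. It follows that the capability of any family of such units is described by finitely many types of identities, which do not depend on $n$. A single condition decides whether one hidden layer can do the work of arbitrarily many. Product, softmax, maxout and discontinuous units are also discussed.

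## 1 Introduction

In this paper, we give a necessary and sufficient condition for a target $f$ to be a uniform limit on $\mathbf R^n$ of networks built from a prescribed hidden unit $g$. As in a theorem of spectral synthesis, the condition has the form $\operatorname{Sp}(f)\subset\operatorname{Sp}(g)$.

Chen, Chen and Liu [1] sought the property of an activation function that is responsible for approximation on the whole space. They treated bounded sigmoids by a construction and nonzero functions in $C_0(\mathbf R)$ by Wiener's Tauberian theorem, and they reduced approximation in $C(\bar{\mathbf R}^n)$ to one dimension. Their conjecture that boundedness is the deciding property is not correct; see [2]. (In fact, their unbounded example $\sigma$ satisfies $2\sigma(2t)-\sigma(t)=1_{\{t>0\}}$.) We show that, for continuous units, their two cases are the first two members of an infinite, partially ordered list. We also show that every member has its own reduction to a fixed dimension.

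Van Nuland [3] found the uniform closure of sigmoidal networks with two or more hidden layers, and the closure for activation functions with equal limits at $\pm\infty$. For one sigmoidal hidden layer he proved that the closure is smaller than for two when $n\ge2$, without determining it. Hidden units of several variables were studied by Mhaskar and Micchelli [4]. On compact sets every bounded, continuous, nonconstant unit is universal [5], but on the whole space units differ. We compute the closure for every unit, and every family of units, in van Nuland's two-layer closure.

Several ingredients are borrowed. The use of annihilating measures goes back to Cybenko [6], and differentiation with respect to a scale parameter is used in [5]. Our compactification is the astral space of Dudík, Schapire and Telgarsky [7]. Iterated limits along rays were used by Georgescu and Nistor [8]. Iterated jumps govern the *exact* representation of piecewise constant and piecewise linear functions in Varchenko and Gelfand [9] and in Koutschan, Ponomarchuk and Schicho [10]. Their results are finite analogues of our Corollary 2.

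We first define the class of functions and the spectrum.

**Definition 1.** A function on $\mathbf R^n$ is *regular* if it is a uniform limit of polynomials in the functions $\tanh(a\cdot x)$, $a\in\mathbf R^n$. The regular functions form a Banach algebra $\mathcal R_n$ under the supremum norm. Let $\mathcal G$ be a family of regular functions, each of any number of variables. We denote by $V_n(\mathcal G)$ the uniform closure on $\mathbf R^n$ of the networks
$$\sum_{i=1}^N c_i\,g_i(L_ix+b_i),\qquad g_i\in\mathcal G,$$
with arbitrary real numbers $c_i$, matrices $L_i$ and vectors $b_i$.

Note: By [3], $\mathcal R_n$ is the closure of the networks with a continuous sigmoid and any fixed number $l\ge2$ of hidden layers. It contains $C(\bar{\mathbf R}^n)$, the continuous functions with a limit as $|x|\to\infty$. Also, $\mathcal R_1=C[-\infty,\infty]$. Affine substitutions preserve regularity, and a continuous function of finitely many regular functions is regular.

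**Definition 2.** For regular $f$ and vectors $u,v$, put
$$T_uf(x)=\lim_{t\to+\infty}f(x+tu),\qquad M_u=\tfrac12(T_u+T_{-u}),$$
and define the *jump*, the *commutator* and the *difference* by
$$J_u=\tfrac12(T_u-T_{-u}),$$
$$K_{u,v}=\tfrac14\,(T_vT_u+T_{-v}T_{-u}-T_uT_v-T_{-u}T_{-v}),$$
$$\Delta_uf=f(\cdot+u)-f .$$

A *word* is a finite string of the letters $J,K$, possibly followed by one $\Delta$. The empty word is written $\varnothing$. The *weight* of a word counts $J$ and $\Delta$ as 1, and $K$ as 2.

A *derivative of type $w$* of $f$ is obtained by applying operators named by the letters of $w$, from left to right, with arbitrary vectors. The *spectrum* $\operatorname{Sp}(f)$ is the set of words $w$ for which some derivative of type $w$ is not identically zero. We put $\operatorname{Sp}(\mathcal G)=\bigcup_{g\in\mathcal G}\operatorname{Sp}(g)$.

The spectrum of a function of $m$ variables contains only words of weight at most $m$ (Lemma 1 below). This makes the following examples easy to check.

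**Example 1.** A nonzero function in $C_0(\mathbf R^m)$ has spectrum $\{\varnothing,\Delta\}$. A continuous sigmoid has spectrum $\{\varnothing,\Delta,J\}$.

**Example 2.** The function $x_1^2/(1+x_1^2+x_2^2)$ has spectrum $\{\varnothing,\Delta,K\}$. The function $e^{-x_2^2}\tanh x_1$ has spectrum $\{\varnothing,\Delta,J,J\Delta\}$.

## 2 Main Results

**Theorem 1** *Let $\mathcal G$ be any family of regular functions and let $f\in\mathcal R_n$. Then*
$$f\in V_n(\mathcal G)\quad\Longleftrightarrow\quad \operatorname{Sp}(f)\subset\operatorname{Sp}(\mathcal G).$$

**Proof of Theorem 1.**

The proof rests on four lemmas.

A function is *constant along* a subspace $W$ if it is invariant under translation by every vector of $W$. Its *rank* is the least codimension of such a subspace.

For each regular $f$ we fix a countable spanning set $A_f$ such that $f$ belongs to the closed algebra generated by the constants and the functions $\tanh(a\cdot x)$, $a\in A_f$. A vector $u$ of a subspace $U$ is *generic in $U$* (for $f$) if $a\cdot u\neq0$ for every $a\in A_f$ that is not orthogonal to $U$. Almost every vector of $U$ is generic.

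**Lemma 1** *Let $f\in\mathcal R_n$.*

*(i) $T_u$ is a linear and multiplicative map of $\mathcal R_n$ into itself, of norm 1. If $g$ is regular and $\ell x=Lx+b$, then $T_u(g\circ\ell)=(T_{Lu}g)\circ\ell$.*

*(ii) The map $u\mapsto T_uf\in\mathcal R_n$ is a uniform limit of Borel maps with finitely many values.*

*(iii) Let $z=u_1+\epsilon u_2+\dots+\epsilon^{r-1}u_r$. Then $T_zf\to T_{u_r}\cdots T_{u_1}f$ uniformly as $\epsilon\downarrow0$, and $z$ is generic in the span of the $u_i$ for all but countably many $\epsilon$. If $u,v$ are generic in $U$, then $T_{\pm u}f$ is constant along $U$ and*
$$2K_{u,v}f=M_uf-M_vf. \tag{1}$$

*(iv) Let $f$ have rank $r$. Then $J_uf$ is zero or has rank at most $r-1$, and $K_{u,v}f$ is zero or has rank at most $r-2$. All derivatives of $f$ of weight greater than $r$ vanish.*

**Proof.** The operator $T_u$ fixes $\tanh(a\cdot x)$ if $a\cdot u=0$, and replaces it by $\operatorname{sign}(a\cdot u)$ otherwise. This gives (i) and (ii), first for polynomials in these functions and then for their uniform limits.

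For small $\epsilon$, the sign of $a\cdot z$ is that of the first nonzero $a\cdot u_i$. Moreover, $a\cdot z$ is a nonzero polynomial in $\epsilon$ unless all $a\cdot u_i$ vanish. This proves the first assertion of (iii). If $u$ is generic in $U$, only the generators with $a\perp U$ survive in $T_{\pm u}f$. Hence $T_{\pm v}T_{\pm u}f=T_{\pm u}f$ for $v\in U$, and (1) follows.

For (iv), let $f$ be constant along $Z$. We use three facts:

- $T_uf$ is constant along $Z+\mathbf Ru$;
- $T_uf$ depends only on the class of $u$ modulo $Z$, up to a positive factor;
- $T_0f=f$.

They give the assertion about $J_u$. They also give the assertion about $K_{u,v}$ when $u,v$ are independent modulo $Z$, or both lie in $Z$. If $u,v$ span a line $\mathbf Rz$ modulo $Z$, then
$$T_vT_uf+T_{-v}T_{-u}f=T_zf+T_{-z}f .$$
The same holds with $u,v$ exchanged, so $K_{u,v}f=0$. Finally, $\Delta_u$ annihilates functions of rank 0. $\square$

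We now pass to a compactification; the details are in the Appendix. There is a compact space $X$, containing $\mathbf R^n$ densely, such that $\mathcal R_n=C(X)$. Write $P_W$ for the orthogonal projection onto $W$, and put
$$\xi(z)=\frac{(z,1)}{\sqrt{1+|z|^2}} .$$
The map $\pi_W(x)=\xi(P_{W^\perp}x)$ extends continuously to $X$. Its values lie in the closed upper unit hemisphere of $W^\perp\times\mathbf R$. A point $(\theta,0)$ of the *equator* is identified with the unit vector $\theta\in W^\perp$. If $F$ is regular and constant along $W$, then for $p\in X$,
$$F(p)=F(z)\ \text{ if }\pi_Wp=\xi(z),\qquad F(p)=(T_\theta F)(p)\ \text{ if }\pi_Wp=\theta. \tag{2}$$
For $W\subsetneq U$, let $S(W,U)$ be the unit sphere of $U\cap W^\perp$, regarded as part of the equator.

Let $J\mathcal G$ and $K\mathcal G$ be the families of all jumps and all commutators of members of $\mathcal G$. In Lemmas 2–4, $\mu$ is a finite signed Radon measure on $X$ that annihilates $V_n(\mathcal G)$. The next lemma is the main step. It turns approximation by $J\mathcal G$ or $K\mathcal G$ into information about approximation by $\mathcal G$.

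**Lemma 2** *Let $W\subsetneq U$. Let $\chi$ be a bounded Borel function on $S(W,U)$, extended by zero to the hemisphere, and let $h$ be constant along $U$. Suppose that either $\chi$ is odd and $h\in V_n(J\mathcal G)$, or $\chi$ is even and $h\in V_n(K\mathcal G)$. Then*
$$\int_X\chi(\pi_Wp)\,h(p)\,d\mu(p)=0. \tag{3}$$

**Proof.** A measure on a sphere that annihilates all polynomials of one parity annihilates all bounded Borel functions of that parity. So we may assume that $\chi$ is a polynomial on $S(W,U)$.

Since $h=h\circ P_{U^\perp}$, we may also assume, by linearity and continuity, that
$$h=(J_vg)\circ\ell\qquad\text{or}\qquad h=(K_{v,v'}g)\circ\ell,$$
where $g\in\mathcal G$ and $\ell x=Lx+b$ is constant along $U$. Put $\Pi=\mathbf Rv$ in the first case and $\Pi=\operatorname{span}(v,v')$ in the second. We may assume that $\Pi$ has dimension 1 or 2 respectively, since otherwise $h=0$.

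Put $Y=U\cap W^\perp$ and $\Omega=\pi_W^{-1}(S(W,U))$. For $p\in\Omega$ write $\theta=\theta(p)=\pi_Wp$.

*Step 1.* Take linear maps $B:Y\to\Pi$ and $B':U^\perp\to\Pi$, and extend them to $\mathbf R^n$ by orthogonal projection. For $s\ge0$, the function
$$g_s(x)=g(\ell x+B'x+sBx)$$
belongs to $V_n(\mathcal G)$.

Call a triple $(p,B,B')$ *exceptional* if, for some $a\in A_g$ not orthogonal to $\Pi$, one of the following holds:

- $p\in\Omega$ and $a\cdot B\theta(p)=0$;
- $\pi_Up=\eta$ lies on the equator and $a\cdot(L+B')\eta=0$.

We claim that for every other triple,
$$g_s(p)=\big((T_{B\theta}g)\circ\ell\big)(p)\quad(p\in\Omega,\ s>0),\qquad \lim_{s\downarrow0}g_s(p)=g_0(p)\quad(p\notin\Omega). \tag{4}$$

Both statements are preserved by sums, products and uniform limits. It therefore suffices to check them with $g(y)$ replaced by $\tanh(a\cdot y)$, $a\in A_g$. They are trivial if $a\perp\Pi$, so assume otherwise. Put $\rho(x)=(1+|P_{U^\perp}x|^2)^{1/2}$, and note that $\ell x+B'x=O(\rho(x))$. Let $x\to p$ in $X$.

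If $p\in\Omega$, then $\rho(x)=o(|P_Yx|)$ and $P_Yx/|P_Yx|\to\theta$. Thus $a\cdot(\ell x+B'x+sBx)$ tends to infinity with the sign of $a\cdot B\theta$. This is the first statement.

If $p\notin\Omega$, then $|P_Yx|=O(\rho(x))$. When $\pi_Up$ is off the equator, $\rho(x)$ stays bounded, so $g_s(p)-g_0(p)=O(s)$. When $\pi_Up=\eta$ is on the equator, $\rho(x)\to\infty$ and
$$\frac{a\cdot(\ell x+B'x+sBx)}{\rho(x)}=a\cdot(L+B')\eta+o(1)+O(s).$$
The first term on the right is nonzero, so $g_s(p)=g_0(p)$ for small $s$. This proves (4).

The exceptional set is product measurable, because it is defined by countably many Borel conditions on $(\pi_Wp,\pi_Up,B,B')$. For each $p$, its section has Lebesgue measure zero. By Fubini's theorem, for almost every $(B,B')$, (4) holds for $|\mu|$-almost every $p$. Letting $s\downarrow0$ along a sequence in $\int g_s\,d\mu=0$, we obtain
$$I(B):=\int_\Omega\big((T_{B\theta}g)\circ\ell\big)(p)\,d\mu(p)=-\int_{X\setminus\Omega}g_0\,d\mu .$$
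The right side does not involve $B$. Hence $I(B)$ is constant almost everywhere.

*Step 2.* By Lemma 1(ii), the bounded function $\Phi(z,p)=((T_zg)\circ\ell)(p)$ is product measurable on $\Pi\times X$. Let $\gamma$ be the standard Gaussian density on $\Pi$, and put
$$\Psi(\cdot,p)=\gamma*\Phi(\cdot,p),\qquad \Lambda(z)=\int_\Omega\chi(\theta)\,\Phi(z,p)\,d\mu(p).$$

Fix $m\in Y$, $z\in\Pi$ and $t\in\mathbf R$. Take $By=B_0y+t(m\cdot y)z$, where $B_0$ is a standard Gaussian matrix. The law of $B$ is absolutely continuous, and $B_0\theta$ has density $\gamma$ for every unit vector $\theta$. Averaging $I(B)$, we see that
$$\int_\Omega\Psi\big(t(m\cdot\theta)z,\,p\big)\,d\mu(p)$$
does not depend on $t$. Each derivative of $\Psi(\cdot,p)$ is bounded uniformly in $p$. Differentiating at $t=0$, and writing $\partial_z$ for the derivative in the direction $z$, we get
$$\int_\Omega(m\cdot\theta)^j\,\partial_z^j\Psi(0,p)\,d\mu(p)=0,\qquad j\ge1. \tag{5}$$

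The powers $(m\cdot\theta)^j$ span the homogeneous polynomials of degree $j$. On the sphere, these include $\chi$ for every large $j$ of the same parity as $\chi$. By (5), the Taylor terms of $\gamma*\Lambda$ of all these degrees vanish.

The function $\gamma*\Lambda$ is bounded on $\Pi$ and extends to an entire function. Its part of the same parity as $\chi$ is therefore a bounded polynomial, that is, a constant. Convolution with $\gamma$ preserves parity and is injective on $L^\infty$. Hence the corresponding part of $\Lambda$ is constant almost everywhere.

*Step 3.* We have $\Lambda(tz)=\Lambda(z)$ for $t>0$. If $\chi$ is odd, the constant in Step 2 is zero and $\Pi=\mathbf Rv$. Thus $\Lambda(v)=\Lambda(-v)$, which is (3).

If $\chi$ is even, then for almost every $\epsilon>0$,
$$\Lambda(v+\epsilon v')+\Lambda(-v-\epsilon v')=\Lambda(v'+\epsilon v)+\Lambda(-v'-\epsilon v).$$
Letting $\epsilon\downarrow0$ and using Lemma 1(iii), we again obtain (3). $\square$

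**Lemma 3** *Suppose that $\mathcal G$ has a nonconstant member. Then (3) holds with $h=1$, for every subspace $W$ and every bounded Borel function $\chi$ on the hemisphere that vanishes on the equator.*

**Proof.** Taking $L_i=0$ shows that $V_n(\mathcal G)$ contains the constants. This settles the case $W=\mathbf R^n$.

Some member of $\mathcal G$ has a nonconstant restriction $\varphi\in C[-\infty,\infty]$ to a line. Then $\varphi(t+1)-\varphi(t)$ is a nonzero function in $C_0(\mathbf R)$. By Theorem A(b) (see Appendix), $\chi\circ\pi_W\in V_n(\mathcal G)$ for every continuous $\chi$ vanishing on the equator. So the image of $\mu$ under $\pi_W$ vanishes off the equator. $\square$

We next divide $X$ in a way adapted to a given $f\in\mathcal R_n$. Let $\mathcal L$ consist of the orthogonal complements of the finite subsets of $A_f$. This family is countable, is closed under intersections, and contains $\{0\}$ and $\mathbf R^n$.

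The *chain* of a point $p\in X$ starts at $W_0=\{0\}$. If $\pi_{W_i}p$ is off the equator, the chain ends at $W_i$. If $\pi_{W_i}p=\theta$ is on the equator, then $W_{i+1}$ is the smallest member of $\mathcal L$ containing $W_i$ and $\theta$. There are at most $n$ steps.

For $W\subsetneq U$ in $\mathcal L$, let $S^\circ(W,U)$ be the set of $\theta\in S(W,U)$ that lead from $W$ to $U$. It is a symmetric Borel set. Let $X_W$ be the set of points whose chain contains $W$. By induction on $\dim W$, it is a Borel set.

**Lemma 4** *For $W\in\mathcal L$, Lemmas 2 and 3 remain true when the integral in (3) is taken over $X_W$.*

**Proof.** Put $Q(z,s)=(P_{W^\perp}z,s)$. For $W'\subset W$, define a function on the hemisphere belonging to $W'$ by
$$\chi_{W'}(\zeta)=\chi(Q\zeta/|Q\zeta|)\quad\text{if }Q\zeta\ne0,\qquad \chi_{W'}(\zeta)=0\quad\text{otherwise}.$$
Thus $\chi_W=\chi$. In the setting of Lemma 2, $\chi_{W'}$ vanishes outside $S(W',U)$ and has the parity of $\chi$. In the setting of Lemma 3, it vanishes on the equator. We claim that
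$$\chi(\pi_Wp)=\sum_{W'\in\mathcal L,\ W'\subset W}1_{X_{W'}}(p)\,\chi_{W'}(\pi_{W'}p), \tag{6}$$
with at most one nonzero term for each $p$.

Let $W_i$ be the last member of the chain of $p$ that is contained in $W$. For $j<i$, the direction $\pi_{W_j}p$ lies in $W_{j+1}\subset W$, so $Q$ annihilates it. On the other hand, $Q\pi_{W_i}p\ne0$, since otherwise the chain would continue inside $W$. The identity $\pi_W=Q\pi_{W_i}/|Q\pi_{W_i}|$ holds on $\mathbf R^n$, and hence at $p$ by continuity. This proves (6).

Now multiply (6) by $h$, integrate, and use induction on $\dim W$. $\square$

**Completion of the proof of Theorem 1.**

Suppose that $w\notin\operatorname{Sp}(\mathcal G)$. By Lemma 1(i), every derivative of type $w$ vanishes on all networks, and hence on $V_n(\mathcal G)$. This proves necessity.

We prove sufficiency for all families $\mathcal G$ at once, by induction on the rank of $f$. The zero function always belongs to $V_n(\mathcal G)$. If $f$ is a nonzero constant, then $\varnothing\in\operatorname{Sp}(\mathcal G)$. So $\mathcal G$ has a nonzero member, and $f\in V_n(\mathcal G)$.

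Let $f$ be nonconstant. Then $\Delta\in\operatorname{Sp}(\mathcal G)$, so Lemma 3 applies. By the definition of the spectrum,
$$\operatorname{Sp}(J_uf)\subset\operatorname{Sp}(J\mathcal G),\qquad \operatorname{Sp}(K_{u,v}f)\subset\operatorname{Sp}(K\mathcal G).$$
Lemma 1(iv) and the induction hypothesis give
$$J_uf\in V_n(J\mathcal G),\qquad K_{u,v}f\in V_n(K\mathcal G)\qquad\text{for all }u,v. \tag{7}$$
By the Hahn–Banach theorem, it suffices to show that $\int f\,d\mu=0$ for every $\mu$ annihilating $V_n(\mathcal G)$.

For each $W\in\mathcal L$, choose $u_W$ generic in $W$ and put $F_W=M_{u_W}f$. Then $F_W$ is constant along $W$, $\|F_W\|\le\|f\|$, and $F_{\{0\}}=f$. Let $X_{W,U}$ be the set of points whose chain steps from $W$ to $U$. Let $X_W^{\rm end}$ be the set of points whose chain ends at $W$. Telescoping along each chain gives
$$f=\sum_{W\subsetneq U}1_{X_{W,U}}\,(F_W-F_U)+\sum_W1_{X_W^{\rm end}}\,F_W\qquad\text{on }X. \tag{8}$$
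The sums are countable, and at most $n+1$ terms are nonzero at each point. We may therefore integrate term by term. By (2) and Lemma 4, each term of the second sum has integral zero.

Fix $W\subsetneq U$. For $\theta\in S^\circ(W,U)$, put
$$G_\theta=J_\theta F_W,\qquad H_\theta=M_\theta F_W-F_U .$$
Then $G_{-\theta}=-G_\theta$ and $H_{-\theta}=H_\theta$. By (2),
$$F_W(p)-F_U(p)=G_\theta(p)+H_\theta(p)\qquad\text{for }p\in X_{W,U},\ \theta=\pi_Wp. \tag{9}$$

If $a\in A_f$ is orthogonal to both $u_W$ and $\theta$, then it is orthogonal to $W$ and $\theta$, and hence to $U$. So the vectors $z_\pm=\pm u_W+\epsilon\theta$ are generic in $U$ for all but countably many $\epsilon$. Letting $\epsilon\downarrow0$ through such values, we find from Lemma 1(iii) that
$$G_\theta=\lim\tfrac12\,(J_{z_+}f+J_{z_-}f),\qquad H_\theta=\lim\,(K_{z_+,u_U}f+K_{z_-,u_U}f),$$
with uniform convergence. Thus both functions are constant along $U$. By (7), $G_\theta\in V_n(J\mathcal G)$ and $H_\theta\in V_n(K\mathcal G)$.

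Let $\delta>0$. By Lemma 1(ii), we can partition $S^\circ(W,U)$ into finitely many Borel sets $\pm S_1,\dots,\pm S_q$, on each of which $G_\theta$ and $H_\theta$ vary by at most $\delta$ in norm. Choose $\theta_j\in S_j$ and put $\chi_j=1_{S_j}-1_{-S_j}$. By (9), the function $1_{X_{W,U}}(F_W-F_U)$ is within $2\delta$ of
$$1_{X_W}\sum_{j=1}^q\Big[(\chi_j\circ\pi_W)\,G_{\theta_j}+(|\chi_j|\circ\pi_W)\,H_{\theta_j}\Big].$$
By Lemma 4, this function has integral zero. Since $\delta$ is arbitrary, each term of the first sum in (8) has integral zero as well. Theorem 1 is proved. $\square$

We now determine which sets of words are spectra. The *reductions* of a word are the words obtained from it by zero or more of the following steps:

(R1) Replace two adjacent letters by one: $JJ\to K$, $JK\to J$, $KJ\to J$, $KK\to K$.

(R2) Replace a final $J$ or $K$ by $\Delta$, or delete a final $\Delta$.

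A set of words is *hereditary* if it contains all reductions of its members.

**Theorem 2** *The sets $\operatorname{Sp}(\mathcal G)$ are exactly the hereditary sets. Moreover, the map*
$$S\mapsto\{f\in\mathcal R_n:\operatorname{Sp}(f)\subset S\}$$
*is a bijection from the hereditary sets of words of weight at most $n$ onto the closed subspaces of $\mathcal R_n$ that are invariant under all affine substitutions.*

**Proof of Theorem 2.**

We first show that spectra are hereditary. Stability under (R2) holds because jumps and commutators annihilate constants, and nonconstant functions are nonzero.

For (R1), let $O$ be the composition of two operators of type $J$ or $K$, formed with vectors $u_1,\dots,u_r$. Expand it as $O=\sum c_\alpha T^\alpha$. Each $T^\alpha$ is a product, in some order, of one operator $T_{\pm u_i}$ for each $i$. Since $O1=0$, we have $\sum c_\alpha=0$. Reversing all the vectors multiplies $O$ by $(-1)^\nu$, where $\nu$ is the number of jumps in $O$.

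Let $h$ be regular. By Lemma 1(iii), there are vectors $z_\alpha=z_\alpha(\epsilon)$, generic for $h$ in the span of the $u_i$, such that
$$Oh=\lim\sum c_\alpha J_{z_\alpha}h\quad(\nu\text{ odd}),\qquad Oh=\lim\sum c_\alpha M_{z_\alpha}h\quad(\nu\text{ even}).$$
By (1) and $\sum c_\alpha=0$, the last sum is a linear combination of commutators of $h$. So if a derivative of $Oh$ is nonzero, the same derivative of some jump of $h$ ($\nu$ odd) or some commutator of $h$ ($\nu$ even) is nonzero. This is stability under (R1).

Next, for every word $w$ we construct a regular function $f_w$ whose spectrum consists exactly of the reductions of $w$. Put $f_\varnothing=1$, $f_\Delta(y)=1/(1+y^2)$, and
$$f_{Jw}(t,y)=\frac{t}{\sqrt{1+t^2+|y|^2}}\,f_w(y),\qquad f_{Kw}(t_1,t_2,y)=\frac{t_1^2}{1+t_1^2+t_2^2+|y|^2}\,f_w(y).$$
These functions are regular because the components of $\xi$ are. Each letter contributes one block of variables, and the total number of variables is the weight of $w$. With $e_1,e_2$ the first coordinate vectors, $J_{e_1}f_{Jw}=f_w$ and $K_{e_1,e_2}f_{Kw}=\frac12f_w$. Hence $w$ and all its reductions belong to $\operatorname{Sp}(f_w)$.

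For the converse, let $z\ne0$. Split $w=w'w''$ after the last block in which $z$ is nonzero. If this block belongs to $\Delta$, then $T_zf_w=0$. Otherwise
$$T_zf_w=c(z)f_{w''},\qquad c(-z)=(-1)^{\nu}c(z),$$
where $\nu$ is the number of letters $J$ in $w'$. By (R1), $w'$ reduces to $J$ if $\nu$ is odd, and to $K$ if $\nu$ is even.

So every jump of $f_w$ is zero or a multiple of some $f_{w''}$ with $\nu$ odd. Also,
$$2K_{u,v}f_w=\lim_{\epsilon\downarrow0}\,(M_{u+\epsilon v}-M_{v+\epsilon u})f_w ,$$
so every commutator is a linear combination of functions $f_{w''}$ with $\nu$ even. By induction on the length of $w$, each word of $\operatorname{Sp}(f_w)$ that begins with $J$ or $K$ is a reduction of $w$. The same is plain for $\varnothing$ and $\Delta$.

Consequently, a hereditary set $S$ is the spectrum of the family $\{f_w:w\in S\}$.

Finally, each space $\{f\in\mathcal R_n:\operatorname{Sp}(f)\subset S\}$ is closed and invariant by Lemma 1(i). Any closed invariant subspace $V$ equals $V_n(V)$, so by Theorem 1 it has this form with $S=\operatorname{Sp}(V)$. Different sets $S$ are distinguished by the functions $f_w$, with dummy variables added. $\square$

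**Remark.** On the line there are four such subspaces: $\{0\}$, the constants, and the two spaces $C(\bar{\mathbf R})$ and $C[-\infty,\infty]$ considered in [1]. In the plane there are nine, and they are not linearly ordered. For instance, by Examples 1 and 2, neither of the units $\tanh x_1$ and $x_1^2/(1+x_1^2+x_2^2)$ can approximate the other.

From Theorems 1 and 2 we obtain a general reduction of dimension.

**Corollary 1** *For every family $\mathcal G$ there are finitely many "forbidden" words with the following property. For every $n$, a function $f\in\mathcal R_n$ belongs to $V_n(\mathcal G)$ if and only if all its derivatives of the forbidden types vanish.*

*If $d\ge1$ bounds the weights of these words, then $f\in V_n(\mathcal G)$ if and only if $f\circ\ell\in V_d(\mathcal G)$ for every affine map $\ell:\mathbf R^d\to\mathbf R^n$.*

**Proof.** Take the words outside $\operatorname{Sp}(\mathcal G)$ that are minimal with respect to reduction. Since $\operatorname{Sp}(f)$ is hereditary, it lies in $\operatorname{Sp}(\mathcal G)$ exactly when it contains none of them.

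To see that there are finitely many, encode a word by a binary string, ignoring a final $\Delta$. The $i$-th digit is the parity of the number of $J$'s among the first $i$ letters. Step (R1) deletes any digit but the last, and (R2) allows the last digit to be deleted. Thus, among words that end in $\Delta$, and likewise among words that do not, passing to a subsequence of the code is a reduction. By Theorem B (see Appendix), the minimal words are finite in number.

For the last assertion, the value at $x$ of a derivative of weight at most $d$ involves at most $d$ vectors. It depends only on the restriction of $f$ to the affine subspace through $x$ spanned by these vectors. $\square$

**Examples.** For a nonzero unit in $C_0$, the forbidden words are $J$ and $K$. For the two units of Example 2, they are $J,K\Delta$ and $K,JK$, respectively.

For a continuous sigmoid, they are $J\Delta$ and $K$. So one sigmoidal hidden layer approximates exactly the regular functions whose jumps are constant and whose commutators vanish, and this can be tested on planes.

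Let $\mathcal P_{n,k}$ be the space of $f\in\mathcal R_n$ whose spectrum contains only words of weight at most $k$.

**Corollary 2** *(a) $V_n(\mathcal G)=\mathcal R_n$ if and only if*
$$J_{u_n}\cdots J_{u_1}g\not\equiv0$$
*for some $g\in\mathcal G$ and some vectors $u_1,\dots,u_n$.*

*(b) If $g\in\mathcal R_k$ and $J^k\in\operatorname{Sp}(g)$, then $V_n(\{g\})=\mathcal P_{n,k}$ for every $n$. This applies to the product unit $\prod_{i=1}^k\tanh x_i$ and to the softmax unit $(1+\sum_{i=1}^ke^{x_i})^{-1}$.*

*(c) $\mathcal P_{n,1}\subsetneq\mathcal P_{n,2}\subsetneq\dots\subsetneq\mathcal P_{n,n}=\mathcal R_n$.*

**Proof.** The reductions of $J^k$ are exactly the words of weight at most $k$. The operator $J_{e_k}\cdots J_{e_1}$ sends the product unit to $1$ and the softmax unit to $(-1/2)^k$. All three assertions now follow from Lemma 1(iv) and Theorems 1 and 2. $\square$

Part (a) is the exact condition for one hidden layer to imitate every deep sigmoidal network on $\mathbf R^n$. For a unit of one variable and $n=1$, it says that the two limits at infinity differ.

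We next show that dropping regularity does not let units of $k$ variables approximate any regular target outside $\mathcal P_{n,k}$.

**Theorem 3** *Suppose that $f\in\mathcal R_n$ is a uniform limit of finite sums $\sum g_i(L_ix)$, where the $g_i:\mathbf R^k\to\mathbf R$ are arbitrary functions, not necessarily bounded or measurable. Then $f\in\mathcal P_{n,k}$.*

To prove Theorem 3, we first make the summands bounded.

**Lemma 5** *Let $h=h_1+\dots+h_N$ be bounded, with $h_i$ constant along a subspace $Z_i$. Then $h=h_1'+\dots+h_N'$, where $h_i'$ is constant along $Z_i$ and $\|h_i'\|\le2^{N-1}\|h\|$.*

**Proof.** The case $N=1$ is trivial. For $z\in Z_N$, the induction hypothesis gives
$$h-h(\cdot+z)=\sum_{i<N}h_{i,z},$$
with $h_{i,z}$ constant along $Z_i$ and $\|h_{i,z}\|\le2^{N-1}\|h\|$. Apply an invariant mean on the abelian group $Z_N$ in the variable $z$, pointwise in $x$. Let $h_i'$ be the mean of $h_{i,z}$ for $i<N$, and let $h_N'$ be the mean of $h(\cdot+z)$. $\square$

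**Proof of Theorem 3.**

Let $\operatorname{Lim}$ be a mean on all bounded functions on $\mathbf R$ that extends the limit at $+\infty$ and is invariant under $t\mapsto\alpha t+\beta$, $\alpha>0$ (see Appendix). The formula
$$T_uh(x)=\operatorname{Lim}_t\,h(x+tu)$$
extends $T_u$ to a linear contraction on all bounded functions on $\mathbf R^n$.

The three facts used to prove Lemma 1(iv) still hold. Therefore every derivative of weight greater than $k$ annihilates every bounded function of rank at most $k$. The approximating sums are eventually bounded, so by Lemma 5 these derivatives annihilate them. By continuity, they annihilate $f$. $\square$

**Corollary 3** *Let $\sigma$ be any bounded function with limits $0$ at $-\infty$ and $1$ at $+\infty$. A regular function on $\mathbf R^n$ is a uniform limit of linear combinations of products $\prod_{i=1}^k\sigma(a_i\cdot x+b_i)$ if and only if it belongs to $\mathcal P_{n,k}$.*

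**Proof.** Necessity is Theorem 3. By Theorem A(a), these combinations approximate every product of $k$ functions $\tanh(a_i\cdot x+b_i)$. So sufficiency follows from Corollary 2(b). $\square$

The results also apply to the usual unbounded units. In the next statement, $k=1$ gives the rectified linear unit.

**Corollary 4** *Let $g(y)=\max(0,y_1,\dots,y_k)$. The uniform limits on $\mathbf R^n$ of the networks $\sum c_i\,g(L_ix+b_i)$ are exactly the functions*
$$\sum_{i=1}^Nc_i\,g(L_ix)+f(x),\qquad f\in\mathcal P_{n,k}.$$

**Proof.** With $y_0=b_0=0$, we have
$$\Delta_bg(y)=\max_i\min_j\,(y_i+b_i-y_j).$$
This function is bounded, so it is unchanged when each affine expression is truncated at a large constant. Hence it is regular.

For $b=(1,\dots,1)$, it is the truncation of $1+\max_{i\ge1}y_i$ to $[0,1]$, and $J_{e_k}\cdots J_{e_1}$ sends it to $\pm2^{-k}$. Thus $V_n(\{\Delta_bg:b\in\mathbf R^k\})=\mathcal P_{n,k}$. This shows that all the stated functions are uniform limits of networks.

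Conversely, every network is the sum of its positively homogeneous part $\sum c_i\,g(L_ix)$ and a member of $\mathcal P_{n,k}$. Two networks at finite uniform distance have the same homogeneous part. Since $\mathcal P_{n,k}$ is closed, every uniform limit has the stated form. $\square$

## 3 Conclusion

The table compares results on uniform approximation over all of $\mathbf R^n$. There is one hidden layer unless stated otherwise.

| Papers | Hidden units | Result on the closure |
|---|---|---|
| [1] | Bounded sigmoid, or nonzero in $C_0(\mathbf R)$ | Contains $C(\bar{\mathbf R}^n)$ |
| [3] | Continuous, one variable, equal limits | Determined |
| [3] | Continuous sigmoid, two or more hidden layers | Equals $\mathcal R_n$ |
| This paper | Any family of regular units, in any number of variables | Determined by the spectrum; all possibilities classified |
| This paper | Product or softmax unit of $k$ variables | Equals $\mathcal P_{n,k}$ |
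| This paper | All functions of $k$ variables together | Regular part equals $\mathcal P_{n,k}$ |
| This paper | $\max(0,y_1,\dots,y_k)$ | Equals the bias-free networks plus $\mathcal P_{n,k}$ |

The proof of Theorem 1 is existential and gives no bound on the number of units. For an individual unit that oscillates at infinity, Theorem 3 limits the regular targets that can be approximated, but does not determine them.

## Appendix

Embed $\mathbf R^n$ in the compact product $[-\infty,\infty]^{\mathbf R^n}$ by $x\mapsto(a\cdot x)_{a\in\mathbf R^n}$, and let $X$ be the closure of the image. This is the space studied in [7]. The functions $\tanh(a\cdot x)$ extend continuously to $X$ and separate its points. By the Stone–Weierstrass theorem, $\mathcal R_n=C(X)$.

We check that $\xi$ extends continuously to $X$. Suppose that two nets in $\mathbf R^n$ converge to the same $p\in X$, and that their images under $\xi$ converge to $\zeta$ and $\zeta'$.

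- If either limit is off the equator, both nets converge to the same point of $\mathbf R^n$, and $\zeta=\zeta'$.
- If the limits were distinct unit vectors $\theta,\theta'$, then for $a=\theta-\theta'$ the form $a\cdot x$ would tend to $+\infty$ along one net and to $-\infty$ along the other. This is impossible.

So the closure of the graph of $\xi$ projects bijectively onto $X$. By compactness, it is the graph of a continuous map. Hence the components of $\xi$, and those of $\pi_W$, are regular.

The first part of (2) follows from $F=F\circ P_{W^\perp}$ and continuity. For the second part, the same identity shows that $F$ is a uniform limit of polynomials in the functions $\tanh(a\cdot x)$ with $a\perp W$. For such a function the assertion is trivial if $a\cdot\theta=0$. Otherwise both sides equal $\operatorname{sign}(a\cdot\theta)$.

A solvable group acting by continuous affine maps on a nonempty compact convex subset of a locally convex space has a fixed point [12]. This gives the invariant mean used in Lemma 5. Applied to the group of maps $t\mapsto\alpha t+\beta$, $\alpha>0$, acting on the means that extend the limit at $+\infty$, it gives the functional $\operatorname{Lim}$.

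The following published results were also used.

**Theorem A** (Chen, Chen and Liu [1, Theorems 1 and 4]; for (b) see also [3, Section 3]).

*(a) If $\sigma$ is bounded, with limits $0$ at $-\infty$ and $1$ at $+\infty$, then every function in $C[-\infty,\infty]$ is a uniform limit on $\mathbf R$ of sums $\sum c_i\sigma(a_it+b_i)$.*

*(b) If $\psi\in C_0(\mathbf R)$ and $\psi\not\equiv0$, then every function in $C_0(\mathbf R^d)$ is a uniform limit on $\mathbf R^d$ of sums $\sum c_i\psi(a_i\cdot x+b_i)$.*

**Theorem B** (Higman [11]). *Every infinite set of finite strings over a finite alphabet contains two distinct strings, one of which is a subsequence of the other.*
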